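# How Many Wiretaps Can Static Gossip Withstand? Tight Bounds for Differentially Private and Decentralized Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gossip with self-canceling noise can estimate a mean privately, without a server, as accurately as a trusted curator. For the IncA protocol, the known sufficient condition for this accuracy fails when the gossip matrix is fixed and two parties are continually observed. We ask how much privacy is actually lost, and how much a well-designed fixed matrix can save.

First, we show that a ring withstands two wiretaps within a factor 4 of the central error, whereas three wiretaps cost a factor $\Omega(\sqrt n)$ on every network of $n$ parties. Second, against $s$ wiretaps, the best static network improves on local differential privacy by a factor $n^{\exp(-\Theta(s))}$, up to constants. Static gossip therefore withstands $\Theta(\log\log n)$ wiretaps, however dense the network may be. The obstruction is the nonnegativity of the weights: with signed weights, $s$ wiretaps cost only a factor $\Theta(s)$.

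## 1 Introduction

Averaging private values is a basic step of decentralized learning. Under differential privacy (DP) [6], its cost depends on whom the parties trust. A trusted curator attains a mean squared error (MSE) of order $1/n^2$ (Central DP). If each party privatizes its own value, the MSE is $n$ times larger (Local DP).

Sabater, Ben Mokhtar and Ramon [15] close this gap with IncA, a gossip protocol in which each party injects its value in noisy pieces and later cancels its own noise. They obtain central accuracy whenever the exchanges hidden from the adversary satisfy a rank condition. They also prove that this condition fails if the exchanges are *static* and all messages of two parties are observed [15, Section 4.4].

The failure of a sufficient condition does not say what the adversary learns. Nor does it say whether a designer who is free to choose all $n^2$ weights can make the leakage harmless. This leads to our question:

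> *How many wiretaps can the best static gossip network withstand?*

Earlier criteria for protocols with canceling noise concern exact recovery of a value, which requires observing a whole neighborhood [12, 14]. They suggest that large degrees give strong protection. We show that under DP the answer is $\Theta(\log\log n)$, whatever the degrees.

### 1.1 Contributions

1. We determine the exact accuracy of static IncA against a set of wiretaps. It equals the Local DP error divided by a *crowd size* between $1$ and $n$, defined through the functions that are harmonic outside the tapped set.
2. We show that static gossip can keep central accuracy, up to a constant, against two wiretaps but not against three.
3. We give an attack on every static gossip network. With $O(\eta^{-1}\log\log n)$ wiretaps, it forces an MSE within a factor $1+\eta$ of Local DP. It works for any canceling noise and any number of iterations, and against nine tenths of the possible victims. Colluding parties can also carry it out.
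4. We construct symmetric networks showing that $\log\log n$ is the right order, and we show that signed weights remove the obstruction.

The table gives the best crowd size attainable with nonnegative static weights. A value of $n$ corresponds to Central DP and a value of $1$ to Local DP.

| Wiretaps $s$ | Best crowd size |
|---|---|
| $2$ | between $n/4$ and $n/2$ |
| $3$ | $O(\sqrt n)$ |
| growing | $n^{\exp(-\Theta(s))}$, up to constant factors |
| at least $C\log\log n$ | $1+O(\log\log n/s)$ |

### 1.2 Structure of the paper

Section 2 fixes the setting and Section 3 recalls the protocol. Section 4 states our results and explains the main ideas. Section 5 discusses related work and Section 6 concludes. The proofs are in Appendix A.

## 2 Preliminaries

We write $e_v$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, $\mathbb I[\cdot]$ for an indicator and $\|\cdot\|$ for the Euclidean norm. The letter $C$ denotes absolute constants and $C_d$ constants depending only on $d$. Their values may change from line to line.

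### 2.1 Problem Statement

A set $V$ of $n\ge3$ parties holds values $x\in[0,1]^V$ and wants to estimate $\frac1n\sum_v x_v$. Parties follow the protocol and do not drop out.

### 2.2 Differential Privacy

Fix $\varepsilon>0$ and $\delta\in(0,1)$. Party $v$ is *protected* if the adversary's view $\mathcal V$ satisfies
$$\Pr(\mathcal V(x)\in Y)\le e^\varepsilon\Pr(\mathcal V(x')\in Y)+\delta$$
for all events $Y$ and all $x,x'$ that differ only at $v$. The protocol is $(\varepsilon,\delta)$-DP if every party is protected.

*Gaussian mechanism.* Let $\sigma_0^2$ be the least variance of additive Gaussian noise that makes one value in $[0,1]$ private. Two Gaussians with a common nonsingular covariance satisfy the inequality above exactly when their Mahalanobis distance is at most $1/\sigma_0$. The Gaussian mechanism has MSE $\sigma_0^2/n^2$ in the central model and $\sigma_0^2/n$ in the local model. These are our two benchmarks.

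### 2.3 Threat Model

We use the Eavesdrop DP model of [15]. The adversary knows all weights and sees the final message of every party. It also chooses a set $S$ of at most $s$ parties to *tap*, and sees all their outgoing messages. The designer does not know $S$.

In the Collusion DP model of [15], the adversary instead corrupts some parties and sees their incoming and outgoing messages, together with the final messages.

### 2.4 Communication Model

A *mixing matrix* is a real matrix $W$ whose columns sum to one. For $u\neq v$, party $u$ is an incoming neighbor of $v$ if $W_{vu}\ne0$. A *gossip matrix* is a nonnegative mixing matrix whose graph is strongly connected. Exchanges are static, so the same $W$ is used at every iteration.

## 3 Protocol

We recall IncA [15, Algorithm 1], run for $T\ge1$ iterations.

1. *Initialization.* Party $v$ sets $\tilde x_v=x_v+\eta^\star_v$ with independent $\eta_v^\star\sim\mathcal N(0,\sigma_\star^2)$. It splits this value into random pieces such that
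$$\sum_{t=0}^T z_{v,t}=\tilde x_v.\tag{1}$$
2. *Mixing.* The messages are $y^{(0)}=z_{:,0}$ and $y^{(t)}=Wy^{(t-1)}+z_{:,t}$ for $1\le t\le T$.
3. *Dissemination.* The parties average $y^{(T)}$ in the clear.

*Utility.* The output is the average of $\tilde x$, so its MSE is $\sigma_\star^2/n$.

*Splitting.* Our negative results use only Equation (1). Our positive results hold for every Valid Gaussian splitting of [15], including early and incremental injection. Such a splitting has the form $z_{v,:}=c\,\tilde x_v+Z\eta_{v,:}$, where $(c,Z)$ is an invertible square matrix and the $\eta_{v,k}\sim\mathcal N(0,\sigma_\Delta^2)$ are independent. The variance $\sigma_\Delta^2$ does not affect the MSE.

## 4 Privacy Analysis

Sections 4.1 and 4.2 reduce privacy to a question about harmonic functions. Section 4.3 treats two and three wiretaps, Section 4.4 treats any number, and Section 4.5 considers signed weights.

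### 4.1 Knowledge of the Adversary

Let $L=I-W^\top$. The functions *harmonic outside* $S$ form the space
$$\mathcal H(S)=\{f\in\mathbb R^V:(Lf)(u)=0\text{ for all }u\notin S\},$$
which contains $\mathbf 1$. Summing the mixing equations and using Equation (1) gives
$$\langle f,\tilde x\rangle=\langle f,y^{(T)}\rangle+\sum_{t<T}\langle Lf,y^{(t)}\rangle.\tag{2}$$
If $f\in\mathcal H(S)$, the right side involves only observed messages. The adversary then learns $\langle f,\tilde x\rangle$ with all canceling noise removed.

**Definition 4.1 (Crowd size).** The crowd size of $v$ against $S$ is
$$\chi(v,S)=\min\{\|f\|^2:f\in\mathcal H(S),\ f(v)=1\}\in[1,n].$$
We let $\chi_s(W)$ be its minimum over all $v$ and all $|S|\le s$. We let $\chi_s^*(n)$ be the supremum of $\chi_s(W)$ over gossip matrices.

Equivalently, $1/\chi(v,S)=\|\Pi_Se_v\|^2$, where $\Pi_S$ is the orthogonal projection onto $\mathcal H(S)$.

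### 4.2 Abstract Result

Equation (2) accounts for all the leakage that canceling noise cannot prevent.

**Theorem 4.2.** *Let $W$ be a mixing matrix and $S$ the tapped set.*

*(a) For any splitting, if $v$ is protected then $\sigma_\star^2\ge\sigma_0^2/\chi(v,S)$.*

*(b) For any Valid Gaussian splitting, if $\sigma_\star^2>\sigma_0^2/\chi(v,S)$ then $v$ is protected for all sufficiently large $\sigma_\Delta$.*

We prove this in Appendix A.1. The infimum of the MSE compatible with DP against every set of $s$ wiretaps is therefore
$$\frac{\sigma_0^2}{n\,\chi_s(W)}.$$

For a gossip matrix, $\chi(v,S)=1$ exactly when $Le_v$ is supported on $S$, that is, when $S$ contains $v$ and all its incoming neighbors. This is the familiar neighborhood criterion. The next results show that far fewer taps do almost the same damage.

### 4.3 Conditions for Central Accuracy

**Theorem 4.3.** *The ring with weights $1/3$ satisfies $\chi_2(W)\ge n/4$. Every gossip matrix satisfies $\chi_3(W)\le C\sqrt n$.*

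The proof is in Appendix A.4. Although the rank condition fails at two taps, three is the smallest number that rules out central accuracy on every network.

### 4.4 Topological Limits of Privacy

Our main negative result holds for all weights and degrees, and does not require symmetry.

**Theorem 4.4.** *Let $W$ be a gossip matrix and let $J,k\ge1$ be integers. For at least $9n/10$ parties $v$, there is a set $S$ consisting of $v$ and some of its incoming neighbors such that*
$$|S|\le264\,kJ\qquad\text{and}\qquad\chi(v,S)\le1+\frac Ck\,n^{(2/3)^J}.$$

We prove this in Appendix A.6. The set $S$ depends on $v$. To observe it by collusion, it suffices to corrupt $S\setminus\{v\}$ and one outgoing neighbor of $v$. The resulting lower bound on the MSE thus also holds under Collusion DP with at most $|S|$ corruptions.

*Idea of the proof.* Tapping both ends of an edge into $v$ reveals one harmonic function, and these functions sum to $e_v$ up to a constant. We want a few of them to do the work of all.

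We split them according to how many parties a random walk has spread over. A determinant inequality shows that the parts between spread $M$ and spread $M^{3/2}$ lie close to a subspace of bounded dimension. Each such range costs a constant number of taps, and there are only $O(\log\log n)$ ranges.

A designer can in turn force the adversary to pay for each scale.

**Theorem 4.5.** *For every $s\ge2$ and every $n$, there is a symmetric gossip matrix with*
$$\chi_s(W)\ge\tfrac1{10}\,n^{10^{-25s}}.$$

We prove this in Appendix A.7. The network is a ring of rings of rings, with $23s$ levels of doubly exponentially growing length. Each level measures one linear statistic of $f$ near the victim and spreads it around a long ring. We choose the statistics so that $s$ taps cannot make all of them small.

**Corollary 4.6.** *For all $s\ge2$,*
$$\tfrac1{10}\,n^{10^{-25s}}\le\chi_s^*(n)\le C\,n^{(2/3)^{\lfloor s/264\rfloor}}.$$
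*For large $n$:*

- *if $2\le s\le\frac1{50}\log_{10}\ln n$, then $\chi_s^*(n)\ge\frac1{10}e^{\sqrt{\ln n}}$;*
- *if $s\ge C\log\log n$, then $\chi_s^*(n)\le1+C(\log\log n)/s$.*

*Proof.* The lower bounds follow from Theorem 4.5. The first upper bound is trivial for $s<264$, and otherwise is Theorem 4.4 with $k=1$. For the last bound, take $J=\lceil\log_{3/2}\ln n\rceil$ and $k=\lfloor s/(264J)\rfloor$. ∎

### 4.5 Signed Weights

The output of IncA is correct for any mixing matrix, even one with negative entries. Allowing such entries changes the answer.

**Proposition 4.7.** *Every mixing matrix has $\chi_s(W)\le n/s$ for $1\le s\le n$. There is a mixing matrix with $\chi_s(W)\ge n/(2s+1)$ for all $s$ simultaneously.*

The proof is in Appendix A.2. The $\log\log n$ barrier thus requires weights that are both fixed and nonnegative.

## 5 Related Work

*Averaging with canceling noise.* The closest work is [15], from which we take the protocol and the threat models. Theorem 4.2(b) uses its argument of shifting the noise along a direction invisible to the adversary, which goes back to [16]. Mo and Murray [12] and Rezazadeh and Kia [14] characterize exact recovery for related consensus protocols through neighborhood conditions. El Mrini, Cyffers and Bellet [7] reconstruct values in plain gossip by linear algebra. To our knowledge, no earlier work gives a degree-independent bound on the number of taps that static gossip with canceling noise can withstand.

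*Privacy accounting for gossip.* Muffliato [5] analyzes gossip with independent noise. Bellet et al. [2] and Koskela and Kulkarni [9] express the privacy of a partial view through a projected Gaussian mechanism, and Theorem 4.2 is of this kind. These works evaluate a given matrix, while our main results optimize over all matrices.

*Mathematical tools.* Lemma A.1 is a Markov chain form of Serre's compensated integrability with determinantal masses [17, 18]. We prove it by the standard transport argument and do not claim its principle as new. The intuition that only a few harmonic directions survive across scales appears in Hino's work on martingale dimension [8]. Our clustering adapts random ball carving [4, 11] to hitting probabilities, and our final sparsification combines Carathéodory's theorem with Maurey's sampling argument [13]. The construction uses a bound on sign patterns [10]. Background on Green matrices and harmonic functions can be found in [3].

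The new ingredients are the localization of the determinant inequality in an arbitrary Markov chain, the multiscale attack built on it, and the matching network.

## 6 Conclusion and Future Work

Static gossip with nonnegative weights can keep central accuracy against two wiretaps but not three. It can keep an unbounded advantage over Local DP up to $\Theta(\log\log n)$ wiretaps, and no further.

Corollary 4.6 is asymptotic, and its constants are far from practical. The network of Theorem 4.5 is dense, uses very small weights, and is analyzed only against eavesdropping. We also leave the canceling variance $\sigma_\Delta^2$ unrestricted, which matters once parties drop out. The exact exponent for three taps and the best static network under collusion remain open.

## References

[1] F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica* 20, 1998.

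[2] A. Bellet et al. Unified privacy guarantees for decentralized learning via matrix factorization. Preprint, 2025.

[3] J. R. Norris. *Markov Chains*. Cambridge University Press, 1997.

[4] G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. SODA 2001.

[5] E. Cyffers, M. Even, A. Bellet, L. Massoulié. Muffliato: peer-to-peer privacy amplification for decentralized optimization and averaging. NeurIPS 2022.

[6] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[7] A. El Mrini, E. Cyffers, A. Bellet. Privacy attacks in decentralized learning. ICML 2024.

[8] M. Hino. Upper estimate of martingale dimension for self-similar fractals. *Probab. Theory Related Fields* 156, 2013.

[9] A. Koskela, T. Kulkarni. Differential privacy of decentralized learning: centralized rate conditions and nearly tight guarantees. arXiv:2505.19969.

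[10] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[11] G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. SPAA 2013.

[12] Y. Mo, R. M. Murray. Privacy preserving average consensus. *IEEE Trans. Automat. Control* 62, 2017.

[13] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[14] N. Rezazadeh, S. S. Kia. Privacy preservation in continuous-time average consensus algorithm via deterministic additive obfuscation signals. arXiv:1904.05286.

[15] C. Sabater, S. Ben Mokhtar, J. Ramon. Dropout-robust mechanisms for differentially private and fully decentralized mean estimation. *PoPETs* 2026(2), 472–498. arXiv:2506.03746.

[16] C. Sabater, A. Bellet, J. Ramon. An accurate, scalable and verifiable protocol for federated differentially private averaging. *Machine Learning* 111, 2022.

[17] D. Serre. Hard spheres dynamics: weak vs strong collisions. *Arch. Ration. Mech. Anal.* 240, 2021.

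[18] D. Serre. Compensated integrability in bounded domains; applications to gases. arXiv:2409.12511.

## A Missing Theoretical Material

### A.1 Proof of Theorem 4.2

(a) Let $f$ attain $\chi(v,S)$. By Equation (2), the adversary can compute $\langle f,\tilde x\rangle$. This is a Gaussian of variance $\sigma_\star^2\chi(v,S)$, whose mean moves by $1$ when $x_v$ moves from $0$ to $1$. Protection therefore requires $\sigma_\star^2\chi(v,S)\ge\sigma_0^2$.

(b) The maps $(\tilde x,\eta)\mapsto z\mapsto(y^{(t)})_{t\le T}$ are linear bijections. In particular, the view is a linear function $\mathcal V(\tilde x,\eta)$.

The space $\mathcal H(S)^\perp$ is spanned by the columns of $I-W$ indexed outside $S$. Hence $e_v=\Pi_Se_v+(I-W)u$ for some vector $u$ that vanishes on $S$.

Consider the transcript with $y^{(0)}=u$ and $y^{(t)}=0$ for $t\ge1$. Its view is zero. It corresponds to $\tilde x=(I-W)u$ and to some value $\zeta$ of $\eta$. So, for $|\theta|\le1$,
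$$\mathcal V(x+\theta e_v+\eta^\star,\ \eta)=\mathcal V(x+\eta^\star+\theta\Pi_Se_v,\ \eta-\theta\zeta).$$
The views on $x$ and on $x+\theta e_v$ are thus the same function of two Gaussians whose squared Mahalanobis distance is at most
$$\frac1{\chi(v,S)\,\sigma_\star^2}+\frac{\|\zeta\|^2}{\sigma_\Delta^2}.$$
This is below $1/\sigma_0^2$ for large $\sigma_\Delta$. ∎

The protocol plays no further role. From now on, $x,y,z$ denote parties.

### A.2 Proof of Proposition 4.7

If $|S|=s$, then $\sum_v\|\Pi_Se_v\|^2=\dim\mathcal H(S)\ge s$. Some $v$ therefore has $\chi(v,S)\le n/s$.

For the second claim, take the orthogonal matrix of the discrete cosine transform. One of its rows is constant, and all entries have absolute value at most $\sqrt{2/n}$. Let $L$ be this matrix with the constant row replaced by zero. Then $L\mathbf 1=0$, so $W=I-L^\top$ is a mixing matrix. The space $\mathcal H(S)$ is spanned by the constant row and at most $|S|$ other rows. Hence $\|\Pi_Se_v\|^2\le(1+2|S|)/n$. ∎

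### A.3 Preliminary Lemmas

Let $W$ be a gossip matrix. Let $(X_t)$ be the Markov chain with transition matrix $P=W^\top$ and stationary distribution $\pi>0$. Write $\tau_A=\min\{t\ge0:X_t\in A\}$, and fix a party $o$.

*Currents.* For a matrix $F$ with columns indexed by $V$, define
$$\nabla_{vy}F=\pi(y)P(y,v)\left(\frac{Fe_v}{\pi(v)}-\frac{Fe_y}{\pi(y)}\right),\qquad\|F\|_{2,1}=\sum_v\|Fe_v\|.$$
Stationarity of $\pi$ gives
$$\sum_y\nabla_{vy}F=FLe_v.\tag{3}$$

*Stopping times.* For a stopping time $\tau$ with finite mean from every starting point, define
$$g(z,v)=\mathbb E_z\sum_{t<\tau}\mathbb I[X_t=v],\qquad K(z,v)=\Pr\nolimits_z(X_\tau=v).$$
Telescoping gives
$$gL=I-K.\tag{4}$$

*Green matrices.* Call $G$ a *Green matrix* if $GL=I-\mathbf 1e_o^\top$. The matrix $g$ of $\tau_o$ is an example. For a Green matrix and a party $v$, the vectors $a_y=\nabla_{vy}G$ satisfy
$$a_y\in\mathcal H(\{v,y\}),\qquad\sum_ya_y=e_v-\mathbb I[v=o]\,\mathbf 1.\tag{5}$$
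The sum follows from Equation (3). For the membership, $LGL=L$ shows that $LG$ is the identity on the range of $L$. This range is $\pi^\perp$, and it contains $e_v/\pi(v)-e_y/\pi(y)$. Note also that $a_y=0$ unless $y$ is an incoming neighbor of $v$.

**Lemma A.1.** *Let $d\ge2$ and $F\in\mathbb R^{d\times V}$. Put*
$$D_v(F)=\sum_{y_1,\dots,y_d}\big|\det(\nabla_{vy_1}F,\dots,\nabla_{vy_d}F)\big|.$$
*Then $\sum_vD_v(F)^{1/(d-1)}\le C_d\|FL\|_{2,1}^{d/(d-1)}$.*

*Proof.* Let $\Sigma$ be the left side, which we may assume positive. Put $t_v=D_v^{1/(d-1)}/\Sigma$ and $w_v=Fe_v/\pi(v)$. Let $U$ be the unit ball of $\mathbb R^d$.

We use the semi-discrete transport theorem [1]. Given finitely many distinct points $w^i$ and positive masses summing to one, there are numbers $b_i$ with the following property: the convex set of $p\in U$ at which $i$ maximizes $\langle p,w^i\rangle-b_i$ occupies a fraction of $U$ equal to the $i$-th mass.

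Apply it to the points $w_v$ with $t_v>0$, adding the masses of points that coincide. Each such $v$ receives a cell $U_v$ of volume at least $t_v\operatorname{vol}(U)$. Define
$$\psi(p)=\max_i(\langle p,w^i\rangle-b_i),\qquad\theta(w)=\max_{p\in U}(\langle p,w\rangle-\psi(p)).$$
Every $p\in U_v$ is a maximizer for $\theta(w_v)$. Any maximizer $p$ for $\theta(w_v)$ satisfies $\theta(w_y)\ge\theta(w_v)+\langle p,w_y-w_v\rangle$.

Let $p_v$ be the centroid of $U_v$ if $t_v>0$, and any maximizer for $\theta(w_v)$ otherwise. Set
$$R_{vy}=\pi(y)P(y,v)\big(\theta(w_y)-\theta(w_v)\big)+\langle p_v,\nabla_{vy}F\rangle.$$
Then $R_{vy}\ge0$. If $t_v>0$, we also have $R_{vy}\ge\langle p_v-p,\nabla_{vy}F\rangle$ for every $p\in U_v$. For $p$ uniform in $U_v$ this inner product has mean zero, so
$$R_{vy}\ge\tfrac12\,\mathbb E|\langle p-p_v,\nabla_{vy}F\rangle|.$$

Write $|q|_v=\sum_y|\langle q,\nabla_{vy}F\rangle|$ and $m_v=\mathbb E|p-p_v|_v$. When we sum $R_{vy}$ over $v$ and $y$, the terms in $\theta$ cancel by stationarity. Equation (3) then gives
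$$\sum_{v:\,t_v>0}m_v\le2\sum_v\langle p_v,FLe_v\rangle\le2\|FL\|_{2,1}.\tag{6}$$

If $t_v>0$, then $|\cdot|_v$ is a norm. Choose $q_1,\dots,q_d$ in its unit ball so as to maximize $\Delta=|\det(q_1,\dots,q_d)|$. By Cramer's rule the unit ball lies in $\sum_i[-1,1]q_i$, so its volume is at most $2^d\Delta$. Moreover,
$$\Delta\,D_v=\sum_{y_1,\dots,y_d}\big|\det(\langle q_i,\nabla_{vy_j}F\rangle)_{i,j}\big|\le d!\prod_i|q_i|_v\le d!.$$

By Markov's inequality, at least half of $U_v$ lies within $|\cdot|_v$-distance $2m_v$ of $p_v$. Hence
$$t_v\operatorname{vol}(U)/2\le(2m_v)^d\,2^dd!/D_v,$$
which gives $(t_vD_v)^{1/d}\le C_dm_v$. The left sides sum to $\Sigma^{1-1/d}$, and Equation (6) finishes the proof. ∎

For a matrix $F$ with any number of rows, let
$$\rho_v(F)=\min_{\dim E\le d-1}\ \sum_y\operatorname{dist}(\nabla_{vy}F,E),$$
where $E$ ranges over linear subspaces. It measures how far the currents at $v$ are from having rank below $d$.

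**Lemma A.2.** *For every $A\subseteq V$, we have $\sum_{v\in A}\rho_v(F)\le C_d|A|^{1/d}\|FL\|_{2,1}$.*

*Proof.* Fix $v$. For $\mathbf y=(y_1,\dots,y_d)$, let $\operatorname{vol}_{\mathbf y}$ be the $d$-dimensional volume of the parallelepiped spanned by the $\nabla_{vy_i}F$. It is the product of the distances from each vector to the span of the preceding ones. Summing over $y_d$, then over $y_{d-1}$, and so on, gives $\sum_{\mathbf y}\operatorname{vol}_{\mathbf y}\ge\rho_v(F)^d$.

Let $\Gamma$ have $d$ rows and independent standard Gaussian entries. Then $D_v(\Gamma F)=\sum_{\mathbf y}\operatorname{vol}_{\mathbf y}|Z_{\mathbf y}|$, where each $|Z_{\mathbf y}|$ is distributed as the absolute determinant $|Z|$ of a standard Gaussian $d\times d$ matrix. By concavity of $t\mapsto t^{1/d}$,
$$\mathbb E\,D_v(\Gamma F)^{1/d}\ge\rho_v(F)\,\mathbb E|Z|^{1/d}.$$

Hölder's inequality and Lemma A.1 give
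$$\sum_{v\in A}D_v(\Gamma F)^{1/d}\le C_d|A|^{1/d}\|\Gamma FL\|_{2,1}.$$
Take expectations and use $\mathbb E\|\Gamma FL\|_{2,1}\le\sqrt d\,\|FL\|_{2,1}$. ∎

### A.4 Proof of Theorem 4.3

*Two taps on the ring.* Since $\mathcal H(S)$ grows with $S$, take $S=\{a,b\}$ with $a\ne b$. Then $\mathcal H(S)$ is spanned by $\mathbf 1$ and the function $h$ that equals $1/2$ at $a$, equals $-1/2$ at $b$, and is linear on both arcs.

By the trapezoid rule on each arc, $\sum_vh(v)=0$. The same rule overestimates the integral of a convex function, so $\|h\|^2\ge n/12$. Therefore
$$\|\Pi_Se_v\|^2=\frac1n+\frac{h(v)^2}{\|h\|^2}\le\frac4n.$$

*Three taps on any network.* Let $G$ be a Green matrix. Apply Lemma A.1 with $d=2$ to the matrix $F$ formed by rows $x$ and $x'$ of $G$, for which $\|FL\|_{2,1}\le4$. Summing over $(x,x')$ and averaging over $v$, we find $v$ such that the vectors $a_y=\nabla_{vy}G$ satisfy
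$$\sum_{y,y',x}\big\|a_y(x)\,a_{y'}-a_{y'}(x)\,a_y\big\|_1\le Cn.$$

Let $B=\min_y\sum_{y'}\operatorname{dist}_{\ell^1}(a_{y'},\mathbb Ra_y)$. The left side is at least $B\sum_y\|a_y\|_1\ge B^2$, so $B\le C\sqrt n$. We can thus write $a_y=t_yw+r_y$ with a single vector $w$, scalars $t_y$, and $\sum_y\|r_y\|_1=B$.

Minimize $\sum_y\beta_y\|r_y\|_1$ over $\beta\ge0$ subject to
$$\sum_y(\beta_y-1)t_y=0,\qquad\sum_y(\beta_y-1)a_y(v)=0.$$
The point $\beta=\mathbf 1$ is feasible. A basic optimal solution therefore has value at most $B$ and at most two nonzero coordinates.

Put $f=e_v+\sum_y(\beta_y-1)a_y$. By Equation (5), $f\in\mathcal H(S)$ for $S=\{v\}\cup\operatorname{supp}\beta$. The two constraints give $\|f\|_1\le1+2B$ and $f(v)=1$. If $u$ maximizes $|f|$, then
$$\chi(u,S)\le\frac{\|f\|^2}{\|f\|_\infty^2}\le\frac{\|f\|_1}{\|f\|_\infty}\le1+2B.\qquad∎$$

### A.5 Localization Lemmas

We first refine Lemma A.2 so that a set $A$ is charged only for the walks that reach it.

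**Lemma A.3.** *Let $g$ be the matrix of a stopping time $\tau$ with finite mean, and let $Q\in\mathbb R^{V\times V}$. For every nonempty $A\subseteq V$,*
$$\sum_{v\in A}\rho_v(Qg)\le C_d|A|^{1/d}\sum_z\|Qe_z\|\Pr\nolimits_z(\tau_A\le\tau).$$

*Proof.* Let $g',K'$ be the matrices of $\min(\tau,\tau_A)$, and put $g''=g-g'$. Then
$$\rho_v(Qg)\le\rho_v(Qg'')+\sum_y\|\nabla_{vy}(Qg')\|.$$

By Equation (4), $g''L=K'-K$. Row $z$ of this matrix has $\ell^1$ norm at most $2\Pr_z(\tau_A<\tau)$. Lemma A.2 therefore bounds the sum of the first terms as required.

For $v\in A$ we have $g'e_v=0$, so $\nabla_{vy}(Qg')=-P(y,v)\,Qg'e_y$. The second terms thus sum to at most
$$\sum_z\|Qe_z\|\sum_{v\in A}\sum_yg'(z,y)P(y,v)=\sum_z\|Qe_z\|\Pr\nolimits_z(1\le\tau_A\le\tau).\qquad∎$$

The next lemma runs the walk until it has either reached a small set or spread out, while it crosses few clusters.

**Lemma A.4.** *Let $2\le M\le n$ and let $\nu$ be a distribution on $V$. There are a set $R$ with $|R|\le7n/M$, a partition of $V$ into classes of size at most $M^{26}$, and a stopping time $\tau$ with finite mean, such that:*

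*(i) $K(z,v)\le1/M$ for all $z\in V$ and $v\notin R$;*

*(ii) if $X_0\sim\nu$, the expected number of classes met by $X_0,\dots,X_\tau$ is at most $CM^{1/8}\log^2M$.*

*Proof.* **Step 1: an absorbing set.** Let $R_0$ contain $o$, and each other party independently with probability $1/M$. Put $h_0(x,z)=\Pr_x(\tau_z<\tau_{R_0})$.

The $i$-th distinct party on a given trajectory is visited before $R_0$ with probability at most $(1-1/M)^i$. Hence $\mathbb E\sum_{x,z}h_0(x,z)\le nM$.

Form $R_1$ by adding to $R_0$ every party whose row sum or column sum in $h_0$ exceeds $M^2$. Then $\mathbb E|R_1|\le1+3n/M\le4n/M$. Fix an outcome with $|R_1|\le4n/M$, and let
$$h(x,z)=\Pr\nolimits_x(\tau_z<\tau_{R_1}).$$
We have $h\le h_0$, and the rows and columns of $h$ indexed by $R_1$ vanish. So all row and column sums of $h$ are at most $M^2$. The strong Markov property gives $h(x,z)\ge h(x,v)h(v,z)$.

**Step 2: the classes.** For $v\notin R_1$, let $m(v)=\sum_zh(v,z)^{9/8}\in[1,M^2]$. Call $\lfloor\log_2m(v)\rfloor$ the *type* of $v$. There are at most $1+2\log_2M$ types.

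Put $\Lambda=2\ln M$. Draw independent uniform variables $U_z\in(0,1)$, and set $r_{k,z}=(2^kU_z/\Lambda)^{8/9}$. Say that $z$ *claims* a party $v$ of type $k$ if
$$h(v,z)\ge\max(r_{k,z},M^{-24}).$$

The terms with $h(v,z)<M^{-24}$ contribute at most $M^{-3}M^2\le1/2$ to $m(v)$, so the other terms contribute at least $2^k/2$. Each of those other $z$ claims $v$ independently, with probability $\min(1,\Lambda h(v,z)^{9/8}/2^k)$. Thus $v$ is unclaimed with probability at most $e^{-\Lambda/2}=1/M$.

Let $R$ consist of $R_1$ and the unclaimed parties. Each party of $R$ is a singleton class. Every other party joins the class $(k,z)$, where $k$ is its type and $z$ is one of its claimants. The bound on column sums shows that each class has at most $M^{26}$ members.

**Step 3: the stopping time.** Let $Y_k$ be the first party of type $k$ visited by the unstopped walk. Its law does not depend on the $U_z$. Let $\tau$ be the first time $t$ at which either

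- $X_t\in R$, or
- $X_t$ has some type $k$ and $h(Y_k,X_t)<1/M$.

Since $\tau\le\tau_o$, its mean is finite.

Suppose $X_\tau=v\notin R$, and let $k$ be the type of $v$. Then $h(Y_k,v)<1/M$, and the walk went from $Y_k$ to $v$ without meeting $R_1$. By the strong Markov property, this has probability at most $1/M$. This proves (i).

**Step 4: counting classes.** Condition on $Y_k=y$ and on the variables $U_z$. Write $r=r_{k,z}$.

If class $(k,z)$ is met at $v$ strictly before time $\tau$, then $h(y,z)\ge h(y,v)h(v,z)\ge r/M$. Also, every member $v$ of the class has $h(v,z)\ge r$, so the walk from $y$ meets the class before $R_1$ with probability at most $h(y,z)/r$. The class is therefore met before $\tau$ with probability at most
$$\frac{h(y,z)}r\,\mathbb I[r\le Mh(y,z)].$$

The density of $r$ at $t$ is at most $\frac98\Lambda2^{-k}t^{1/8}$. The expectation of the last display over $U_z$ is thus at most
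$$9\Lambda M^{1/8}\,2^{-k}h(y,z)^{9/8}.$$
Since $m(y)<2^{k+1}$, the sum over $z$ is at most $18\Lambda M^{1/8}$. Summing over types, and adding one for $X_\tau$, gives (ii) on average over the $U_z$.

By Markov's inequality, some outcome has at most $3n/M$ unclaimed parties and satisfies (ii) with three times the constant. ∎

### A.6 Proof of Theorem 4.4

**Step 1: a multiscale Green matrix.** Take $d=260$, and set
$$m=\max\big(2,\ n^{(2/3)^{J-1}}\big),\qquad M_j=m^{(3/2)^{j-1}}.$$
Let $J'\le J$ be the first index with $M_{J'}\ge n$.

Start from $Q_0=I$. For $j<J'$, apply Lemma A.4 with $M=M_j$ and with $\nu(z)$ proportional to $\|Q_{j-1}e_z\|$. For $j=J'$, use the stopping time $\tau_o$ and the single class $V$. In each case, let $g_j,K_j$ be the matrices of the stopping time, and put $Q_j=Q_{j-1}K_j$.

Each $Q_j$ is row-stochastic, and $Q_{J'}=\mathbf 1e_o^\top$. By Equation (4),
$$G=\sum_{j\le J'}Q_{j-1}g_j$$
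satisfies $GL=\sum_j(Q_{j-1}-Q_j)=I-\mathbf 1e_o^\top$. So $G$ is a Green matrix.

**Step 2: each scale has nearly bounded rank.** Sum Lemma A.3 over the classes used at stage $j$. Since $\frac{26}{260}+\frac18<\frac14$, we obtain
$$\sum_v\rho_v(Q_{j-1}g_j)\le CM_j^{1/4}\|Q_{j-1}\|_{2,1}.\tag{7}$$
This also holds for $j=J'$, because $n^{1/d}\le M_{J'}^{1/4}$.

For $j<J'$, let $R$ be the set given by Lemma A.4 at stage $j$. The entries of $Q_j$ lie in $[0,1]$ and sum to $n$. In the columns outside $R$, they are at most $1/M_j$. Applying Cauchy–Schwarz separately to the columns in $R$ and to the others gives
$$\|Q_j\|_{2,1}\le\sqrt{|R|\,n}+\sqrt{n\cdot n/M_j}\le\frac{4n}{\sqrt{M_j}}.$$

The right side of Equation (7) is thus $Cnm^{1/4}$ for $j=1$, and at most $CnM_{j-1}^{-1/8}$ for $j\ge2$. The series $\sum_jM_j^{-1/8}$ is bounded by an absolute constant. By Markov's inequality, at least $9n/10$ parties $v$ satisfy
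$$\sum_j\rho_v(Q_{j-1}g_j)\le B:=Cm^{1/4}.$$

**Step 3: choosing the taps.** Fix such a $v$. Let $N$ be its set of incoming neighbors, and put $a_y=\nabla_{vy}G$ for $y\in N$.

Let $E$ be spanned by $e_v$, by $\mathbf 1$, and by the subspaces attaining the $\rho_v(Q_{j-1}g_j)$. Then $\dim E\le259J+2$. Write $a_y=b_y+r_y$ with $b_y\in E$ and $r_y\perp E$. We have $\sum_y\|r_y\|\le B$. Equation (5) gives $\sum_yr_y=0$.

Consider the polytope of vectors $\beta\in\mathbb R_{\ge0}^N$ satisfying
$$\sum_y(\beta_y-1)b_y=0,\qquad\sum_y(\beta_y-1)\|r_y\|=0,\qquad\sum_y(\beta_y-1)=0.$$
It is bounded and contains $\mathbf 1$. Each of its vertices has at most $\dim E+2\le263J$ nonzero coordinates.

Hence there is a random vertex $\beta$ with mean $\mathbf 1$. The vector $\sum_y\beta_yr_y$ has mean zero and norm at most $B$. Let $\bar\beta$ be the average of $k$ independent copies of $\beta$, and put $r=\sum_y\bar\beta_yr_y$. Then $\mathbb E\|r\|^2\le B^2/k$. Fix an outcome with $\|r\|^2\le B^2/k$.

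Let $S=\{v\}\cup\operatorname{supp}\bar\beta$, so that $|S|\le264kJ$. By Equation (5),
$$f=\sum_y\bar\beta_ya_y+\mathbb I[v=o]\,\mathbf 1=e_v+r$$
belongs to $\mathcal H(S)$. Since $r\perp e_v$, we have $f(v)=1$ and
$$\|f\|^2\le1+\frac{C\sqrt m}k\le1+\frac Ck\,n^{(2/3)^J}.\qquad∎$$

### A.7 Proof of Theorem 4.5

Throughout this section, $J=23s$ and $N=2^{35}s^8$. We first choose the statistic measured at each level.

**Lemma A.5.** *There are functions $p_1,\dots,p_J:[0,1]\to[0,1]$ with the following property. For all $\mu\in\mathbb R^s$ and $\xi\in[0,1]^s$, with fewer than $3s$ exceptions, every index $j$ satisfies*
$$\Big|\sum_{i\le t}\mu_ip_j(\xi_i)\Big|\ge N^{-4s}|\mu_1|\prod_{i=2}^t|\xi_1-\xi_i|\qquad\text{for all }1\le t\le s.\tag{8}$$

*Proof.* Let $\Omega=\{1/N,2/N,\dots,1\}$ and $p^a(\xi)=\frac1s\sum_{k=0}^{s-1}(a\xi)^k$. Define
$$u_t(a)=\sum_{i\le t}\mu_ip^a(\xi_i),\qquad\|u_t\|^2=\sum_{a\in\Omega}u_t(a)^2.$$
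Call $a\in\Omega$ *bad* for $(\mu,\xi)$ if $u_t(a)^2<N^{-4s}\|u_t\|^2$ for some $t$.

*Few values are bad.* The polynomial $u_t$ has degree below $s$. Suppose $s$ values of $a$ satisfy the inequality for the same $t$. Then $\|u_t\|>0$, and Lagrange interpolation gives $|u_t|\le sN^{s-1}N^{-2s}\|u_t\|$ on all of $\Omega$. This is impossible, since $\sqrt N\,sN^{-s-1}<1$. So at most $s^2$ values are bad.

*Few bad sets occur.* The bad set is determined by the signs of $sN$ polynomials of degree at most $2s$ in the $2s$ variables $(\mu,\xi)$. For $m\ge q\ge2$, any $m$ polynomials of degree at most $D$ in $q$ variables have at most $(50Dm/q)^q$ sign patterns [10, Theorem 6.2.1]. Hence at most $(50sN)^{2s}$ bad sets occur.

Draw $a_1,\dots,a_J$ independently and uniformly from $\Omega$. The probability that some bad set contains $a_j$ for at least $3s$ indices $j$ is at most
$$(50sN)^{2s}\,2^{23s}\,(s^2/N)^{3s}=(2500\cdot2^{23}s^8/N)^s<1.$$
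Fix an outcome where this does not happen, and put $p_j=p^{a_j}$.

*Values that are not bad satisfy (8).* The coefficients of $u_t$ are $m_k/s$, where $m_k=\sum_{i\le t}\mu_i\xi_i^k$. Interpolation gives $|m_k|\le s^2(2N)^{s-1}\|u_t\|$ for $k<s$.

The polynomial $q(\xi)=\prod_{i=2}^t(\xi-\xi_i)$ has degree below $s$, and the absolute values of its coefficients sum to at most $2^{s-1}$. Therefore
$$|\mu_1q(\xi_1)|=\Big|\sum_{i\le t}\mu_iq(\xi_i)\Big|\le s^2(4N)^{s-1}\|u_t\|\le N^{2s}\|u_t\|.$$
If $a_j$ is not bad, then $\|u_t\|\le N^{2s}|u_t(a_j)|$, and Equation (8) follows. ∎

We now prove the theorem.

**Step 1: parameters.** Let $b=\sum_{j=0}^J10^j<10^{23s+1}$ and $\kappa=\lfloor n^{1/b}\rfloor$.

If $\kappa<N^{4s}$, then $\ln n<4sb\ln N\le10^{25s}$. The claimed bound is then below $1$, and any symmetric gossip matrix satisfies it.

Assume from now on that $\kappa\ge N^{4s}$. In particular $\kappa\ge b$, so $\kappa^b\le n\le3\kappa^b$. It suffices to construct $W$ with $\chi_s(W)\ge\kappa/5$. For $0\le j\le J$, put
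$$\ell_j=\kappa^{10^j},\qquad n_j=\ell_0\cdots\ell_j,\qquad q_j=\ell_{j+1}\cdots\ell_J.$$
Then $n_jq_j=\kappa^b$ and $3n_j\le\ell_j^2$.

**Step 2: the network.** Identify $V$ with $\{0,\dots,n-1\}$. A *$j$-block* is a residue class modulo $q_j$. Its size lies in $[n_j,3n_j]$. For $j\ge1$ it is the union of $\ell_j$ blocks of level $j-1$, and the only $J$-block is $V$. Distinct parties in the same $j$-block satisfy
$$|x-y|/n\ge q_j/n\ge\ell_j^{-2}.\tag{9}$$

For $j\ge1$, let $\omega_j(x)\in[-1,1]$ be $p_j(x/n)$ minus the average of $p_j(\cdot/n)$ over the $0$-block of $x$. If $B$ is the $(j-1)$-block of $x$, set
$$w_j^\pm(x)=\frac{1\pm\omega_j(x)}{|B|}.$$
Both $w_j^+$ and $w_j^-$ are probability distributions on each $(j-1)$-block.

We define undirected weighted edges at each level:

- At level $0$, join any two parties of the same $0$-block with weight $1$.
- At level $j\ge1$, if $y-x\equiv q_j\pmod{q_{j-1}}$, join $x$ and $y$ with weight $w_j^+(x)w_j^-(y)$.

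The edges of level $j$ arrange the $(j-1)$-blocks of each $j$-block in a ring. Let $L_j$ be their Laplacian. For $\gamma>0$, set
$$W_\gamma=I-\alpha\sum_{j=0}^J\gamma^jL_j,$$
with $\alpha>0$ small enough that the diagonal is positive. This is a symmetric gossip matrix.

**Step 3: weak coupling.** Suppose that $\chi_s(W_\gamma)<\kappa/5$ for all $\gamma>0$. Then there are a set $S$ with $|S|\le s$ and a sequence $\gamma\to0$, with unit vectors $f_\gamma$ that are harmonic outside $S$ for $W_\gamma$ and satisfy $\|f_\gamma\|_\infty^2>5/\kappa$. Passing to a subsequence, they converge to a unit vector $f$ with
$$\|f\|_\infty^2\ge5/\kappa.\tag{10}$$

The limit has two properties.

(a) We have $(L_0f)(x)=0$ for $x\notin S$. Write $f=\bar f+\mu$, where $\bar f$ is the average of $f$ over each $0$-block. Then $\mu$ is supported on $S$. Also $|\bar f|\le\kappa^{-1/2}$, since $0$-blocks have at least $\kappa$ members.

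(b) If a $(j-1)$-block $B$ contains no tap, then $\sum_{x\in B}(L_jf)(x)=0$. To see this, sum the harmonic equations of $f_\gamma$ over $B$. The levels below $j$ contribute zero, because their edges do not leave $B$. Divide by $\gamma^j$ and pass to the limit.

We will show that $|\mu(x)|\le\kappa^{-1/2}$ for every $x\in S$. Together with (a), this gives $\|f\|_\infty^2\le4/\kappa$, contradicting Equation (10).

**Step 4: a level with a large statistic.** Fix $x\in S$. For $y\in S$, let $k(y)$ be the lowest level at which $x$ and $y$ share a block. List the taps in nondecreasing order of $k(y)$, starting with $x$. The taps in any block containing $x$ form a prefix of this list.

Apply Lemma A.5 to the values $\mu(y)$ and the points $y/n$ in this order, padding with zeros if $|S|<s$. Also define
$$\lambda_j=\sum_{y\in S\setminus\{x\}:\ k(y)\le j}10^{k(y)-j}.$$
Since $\sum_j\lambda_j<2s$, fewer than $20s$ indices have $\lambda_j>1/10$. As $J=23s$, some $j\in[1,J]$ satisfies both $\lambda_j\le1/10$ and Equation (8). Fix this $j$, and let $B_0$ be the $(j-1)$-block of $x$.

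The bound $\lambda_j\le1/10$ has two consequences. First, no tap has $k(y)=j$. Second, by Equation (9),
$$\prod_{y\in(S\cap B_0)\setminus\{x\}}\frac{|x-y|}n\ge\kappa^{-2\cdot10^j\lambda_j}\ge\ell_{j-1}^{-2}.$$

Subtracting averages over $0$-blocks is an orthogonal projection, so
$$u:=\sum_{y\in B_0}\omega_j(y)f(y)=\sum_{y\in S\cap B_0}\mu(y)\,p_j(y/n).$$
Using Equation (8) and $N^{4s}\le\kappa\le\ell_{j-1}$, we obtain
$$|u|\ge|\mu(x)|\,\ell_{j-1}^{-3}.\tag{11}$$

**Step 5: the ring amplifies the statistic.** Let $\ell=\ell_j$, and let $B_0,B_1,\dots,B_{\ell-1}$ be the blocks of the level-$j$ ring through $B_0$, in order. Put
$$m_i^\pm=\sum_{y\in B_i}w_j^\pm(y)f(y),$$
with indices taken modulo $\ell$.

For $i\ne0$ the block $B_i$ contains no tap, so $\mu$ vanishes on it. Both $m_i^+$ and $m_i^-$ then equal the average $m_i$ of $f$ on $B_i$. Property (b) reads
$$2m_i=m_{i-1}^++m_{i+1}^-.$$
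Hence $m_0^+,m_1,\dots,m_{\ell-1},m_0^-$ is an arithmetic progression. Its endpoints differ by $\Delta=2u/|B_0|$. Computing its variance gives
$$\sum_{i=1}^{\ell-1}m_i^2\ge\frac{(\ell-1)(\ell-2)}{12\,\ell}\,\Delta^2\ge\frac{\ell\,\Delta^2}{36}.$$

All these blocks have sizes in $[n_{j-1},3n_{j-1}]$. Therefore
$$1=\|f\|^2\ge n_{j-1}\sum_{i=1}^{\ell-1}m_i^2\ge\frac{\ell_j\,u^2}{81\,n_{j-1}}\ge\frac{\ell_{j-1}^8\,u^2}{27}.$$
Combining this with Equation (11) yields
$$\mu(x)^2\le27\,\ell_{j-1}^{-2}\le27/\kappa^2\le1/\kappa.$$

This is the bound required in Step 3. So some $W_\gamma$ satisfies $\chi_s(W_\gamma)\ge\kappa/5\ge\frac1{10}\,n^{10^{-25s}}$. ∎
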